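# How Much Lifting Does Cut-based Conflict Analysis Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Cut-based conflict analysis learns linear constraints from infeasible nodes of a branch-and-bound search. It always succeeds for binary variables, but for general integer variables it can fail unless the problem is lifted to a higher dimension. We determine how large this lift must be. Suppose that each of $n$ variables with values in $\{0,\dots,N\}$ receives $d$ auxiliary variables of $B$ bits. With the usual activity computations, the least $d$ for which a constraint can always be learned is $\Theta(1+N/(1+B/\log n))$. Exactly two auxiliary variables are needed if precision is free, while for word-sized numbers the unary encoding is optimal up to a constant factor. With exact activities, large domains and moderate precision, the answer is $n^2$ up to factors polylogarithmic in $N$.

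Below these thresholds the loss is exponential. There are nodes that graph-based conflict analysis closes after polynomially many conflicts, but that require $2^{n/2}$ leaves even if all globally valid lifted inequalities are known. For three-valued variables without lifting, and also for the binary expansion, we prove an exponential gap that holds against arbitrary branching and locally valid cuts.

## 1 Introduction

Learning from infeasible subproblems has been central to SAT solving since Marques-Silva and Sakallah (1999). It reached mixed integer programming (MIP) in the form of *graph-based conflict analysis* (Achterberg 2007). This method traces an infeasibility back to a set of bound changes and records that one of them must be undone. The result is a *bound disjunction* such as $x_1\ge4\lor x_2\le7$.

Pseudo-Boolean solvers take a different route (Chai and Kuehlmann 2005, Elffers and Nordström 2018). They combine the violated constraint with a cut derived from the constraint that propagated the last bound, and obtain a linear constraint that is still violated. Such reasoning can be exponentially stronger than clause learning. Mexi, Serrano, Berthold, Gleixner and Nordström (2024) developed this *cut-based conflict analysis* for MIP and proved that it always succeeds for mixed binary programs. They also showed that it can break down when a general integer variable has a local bound in the interior of its domain, and concluded that no guarantee is possible without lifting. In such cases their implementation returns to graph-based analysis.

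Several ways around this obstacle are known. Jovanović and de Moura (2013) restrict the branching decisions, and Nieuwenhuis (2014) runs both kinds of analysis side by side. Lazy clause generation represents bounds by Boolean variables (Ohrimenko et al. 2009), and Baauw et al. (2025) add binary variables during the search to keep explanations linear. One can also binarize in advance, and such reformulations have been compared by their split closures and tree sizes (Dash et al. 2018). The unary encoding, with one variable per threshold, makes every bound disjunction linear, but its size is exponential in the bit length of the bounds. We know of no earlier study of how small a lift that repairs conflict analysis can be.

### 1.1 The Question and Our Contributions

We ask how many auxiliary variables per integer variable make cut-based conflict analysis always succeed, and what is lost with fewer.

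Our first contribution is a dichotomy governed by one geometric parameter of the lift, its *sharpness*. Sharpness $2n$ turns every bound disjunction into a single linear constraint, so the analysis never fails. Without sharpness $\lfloor n/2\rfloor$, it already fails on two constraints, and closing a single node can take $2^{n/2}$ leaves where graph-based analysis needs polynomially many conflicts. This lower bound grants the solver all globally valid inequalities, so no better reduction algorithm can avoid it.

Our second contribution determines the size of sharp lifts.

| Activities | Precision $B$ | Auxiliary variables per integer variable |
|---|---|---|
| usual | any | $\Theta(1+N/(1+B/\log n))$ |
| usual or exact | unlimited | exactly $2$ |
| exact, $N\ge(n+1)^{20}$ | from $O(\log\log N)$ to $\sqrt N$ | $\Omega(n^2\log N/\log n)$ and $O(n^2\log^3N)$ |

The dichotomy concerns a given node and globally valid constraints. Our third contribution removes both restrictions for the original space and for the standard compact encodings. Already with three-valued variables, graph-based analysis can be exponentially faster than every branch-and-cut proof. The ingredients here are close to known ones. Resolution over 2-DNFs, Res(2), lacks monotone interpolation (Atserias et al. 2002), and Hirsch and Sluch (2026) report an exponential separation of Res(2) from cutting planes due to Sokolov. Gläser and Pfetsch (2024) proved lower bounds for branching on general disjunctions. We show that variable bounds give an ordinary solver the conjunctions used in Res(2). We also give a direct lower bound for trees that allows real coefficients and every sound inference from two constraints.

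### 1.2 Organization of This Paper

Section 2 fixes the models. Section 3 proves the dichotomy, and Section 4 bounds the size of sharp lifts. Section 5 treats arbitrary branching and local cuts, and Section 6 lists what remains open.

## 2 Preliminaries and Notation

We consider pure integer programs with any number of binary variables and $n$ general integer variables with domain $[0,N]$. Intervals denote sets of integers, $[k]=\{1,\dots,k\}$, and logarithms have base 2. The global domain is $G$. A *local domain* $L\subseteq G$ is a product of intervals. An equation counts as two rows.

### 2.1 Lifts and Activities

**Definition 1 (Lift).** A *lift* of size $d$ and precision $B$ is a map $\varphi:[0,N]\to[0,2^B]^d$. We write $\Phi(x)=(x,\varphi(x))$. A *lifted constraint* is a linear inequality with real coefficients in the binary variables and the vectors $\Phi(x_1),\dots,\Phi(x_n)$.

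For a nonempty set $J\subseteq[0,N]$ we define a relaxation $P(J)$ of $\Phi(J)$ in one of two ways.

- In the *box model*, $P(J)$ is the smallest axis-parallel box containing $\Phi(J)$.
- In the *hull model*, $P(J)=\operatorname{conv}\Phi(J)$.

Let $P(L)$ be the product of these sets and the relaxed domains of the binary variables. A lifted constraint is *infeasible in $L$* if no point of $P(L)$ satisfies it. In the box model this is the usual maximal activity test, with the best possible bounds on the auxiliary variables. In the hull model it means that every integer point of $L$ violates the constraint. Statements that name no model hold in both.

The next definition asks that the basic task of conflict analysis, as formulated by Mexi et al. (2024, Section 3), always has a solution.

**Definition 2 (Complete lift).** A lift is *complete for $n$* if the following holds. Whenever two lifted constraints have no common integer solution in $L$, some lifted constraint is valid for all their common integer solutions in $G$ and infeasible in $L$.

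### 2.2 Graph-based Conflict Analysis

A *literal* is a bound $x_j\ge k$ or $x_j\le k$. It is true (false) in $L$ if all (no) points of $L$ satisfy it. A graph-based solver works in the original space. Before each branching it propagates its rows and disjunctions to a fixpoint. At a conflict it learns the disjunction of the first unique implication point. We use only that this disjunction is globally valid and tightens the domain reached before the last branching. The solver has *closed* $L$ once propagation in $L$ alone yields a conflict.

A *certificate* for $L$ is a sequence of bound disjunctions $D_1,\dots,D_t$, with $D_t$ empty, that has the following property. If all literals of $D_i$ are made false in $L$, then propagating the rows and $D_1,\dots,D_{i-1}$ yields a conflict. The next lemma adapts the absorption argument of Pipatsrisawat and Darwiche (2011) and Atserias et al. (2011).

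**Lemma 1.** Suppose $L$ has a certificate of $t$ disjunctions with at most $\ell$ literals each. Let $R$ be the total interval length of the variables whose bounds can change below $L$. With suitable branching, and returning to $L$ after each conflict, the solver closes $L$ after at most $t\ell(R+1)$ conflicts.

*Proof.* For the current constraint set $\Gamma$, let $\Gamma(L')$ be the propagation fixpoint of $L'$, which is empty in case of a conflict. It can only shrink when $L'$ shrinks or $\Gamma$ grows. For a literal $\lambda$ of $D_i$, let $L_\lambda$ be $L$ with the other literals of $D_i$ made false. Say that $\Gamma$ *absorbs* $D_i$ if, for each $\lambda$, the set $\Gamma(L_\lambda)$ is empty or makes $\lambda$ true. An absorbed nonempty disjunction neither propagates nor conflicts in any nonempty fixpoint inside $L$.

Suppose $D_1,\dots,D_{i-1}$ are absorbed. Then falsifying $D_i$ gives a conflict under $\Gamma$ alone. If $\Gamma(L_\lambda)$ is nonempty and does not make $\lambda$ true, it therefore does not make $\lambda$ false either. The solver reaches $\Gamma(L_\lambda)$ by branching on the negations of the other literals, skipping those already implied. It then branches on $\neg\lambda$ and meets a conflict. The learned disjunction strictly shrinks $\Gamma(L_\lambda)$, which can happen at most $R+1$ times. In this way $D_1,\dots,D_{t-1}$ are absorbed in turn, after which $\Gamma(L)=\emptyset$. ∎

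## 3 A Dichotomy for Lifts

We begin with an example in which one auxiliary variable does the work of all thresholds.

**Example 1.** Let $z$ be binary and $1\le u<N$. Consider
$$(u+1)z+x_1\ge u+1,\qquad (u+1)(1-z)+x_2\ge u+1$$
under the local bounds $x_1,x_2\le u$. The first constraint propagates $z=1$, and the second becomes infeasible. The midpoint of the solutions $(z,x_1,x_2)=(0,u+1,0)$ and $(1,0,u+1)$ satisfies the local bounds, so no linear constraint can be learned. With $\varphi(x)=3^x$, however, we can learn $3^{x_1}+3^{x_2}\ge3^{u+1}$, whatever the value of $u$.

The local bound in this example does not define a face of the lifted domain. It is only close to one, and the following definition measures how close.

**Definition 3 (Sharpness).** Let $h\ge1$ be an integer, and let $J\ne[0,N]$ be an interval $[0,u]$ or $[l,N]$. We call $J$ *$h$-exposed* if there are no $v_{\rm out}\in\operatorname{conv}\Phi([0,N]\setminus J)$ and $v_{\rm in}\in\operatorname{conv}\Phi(J)$ with
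$$\frac{v_{\rm out}+h\,v_{\rm in}}{h+1}\in P(J).\tag{1}$$
The lift is *$h$-sharp* if all such intervals are $h$-exposed.

By strict separation of compact convex sets, $J$ is $h$-exposed if and only if some affine function $g$ satisfies
$$g(\Phi(x))>M+h(M-m)\quad\text{for all }x\notin J,\qquad M=\max_{P(J)}g,\quad m=\min_{\Phi(J)}g.\tag{2}$$
Sharpness in the box model implies sharpness in the hull model.

### 3.1 Sharpness and Completeness

**Proposition 1.** Let $\varphi$ be $2n$-sharp. For every bound disjunction there is a lifted constraint that has the same integer solutions and is infeasible in every local domain in which all literals are false. In particular, $\varphi$ is complete for $n$.

*Proof.* We may assume that there are at most two literals per variable and that none is constant on $G$. For a literal on a general integer variable $x_j$, let $J$ be the set of values that falsify it, and take $g$ from (2). Shift and scale $g$ so that $m=0$ and $\min_{x\notin J}g(\Phi(x))=1$. Then $g(\Phi(x_j))$ is always nonnegative and is at least 1 when the literal holds, while $M<1/(2n+1)$. For a literal on a binary variable $z$, take $z$ or $1-z$.

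Require the sum of these terms to be at least 1. This holds whenever a literal is true. If all literals are false in $L$, the sum is at most $2n/(2n+1)$ on $P(L)$. Completeness follows by applying this to the disjunction that says $x\notin L$. ∎

With a sharp lift, a solver can thus keep the ordinary resolvent when it is infeasible, and otherwise linearize the graph-based conflict.

**Proposition 2.** If $\varphi$ is complete for $n\ge2$, then it is $\lfloor n/2\rfloor$-sharp.

*Proof.* Let $h=\lfloor n/2\rfloor$ and suppose (1) holds. By the symmetry $x\mapsto N-x$ we may assume $J=[0,u]$. Take disjoint sets $A,A'$ of $h$ general integer variables each, a binary variable $z$, and the constraints
$$(hu+1)z+\sum_{j\in A}x_j\ge hu+1,\qquad (hu+1)(1-z)+\sum_{j\in A'}x_j\ge hu+1.$$
Let $L$ be given by $x_j\le u$ for all $j$. One propagation leads to a conflict, as in Example 1.

We construct a random common solution, viewing $v_{\rm out}$ and $v_{\rm in}$ as means of distributions on values. With probability $1/2$, set $z=0$, draw one uniformly chosen variable of $A$ according to $v_{\rm out}$, set the rest of $A$ to $u$, and draw the variables of $A'$ according to $v_{\rm in}$. Otherwise set $z=1$ and exchange the roles of $A$ and $A'$. A leftover variable is set to 0. For $j\in A\cup A'$,
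$$\mathbb E\,\Phi(x_j)=\frac{h+1}{2h}\cdot\frac{v_{\rm out}+hv_{\rm in}}{h+1}+\frac{h-1}{2h}\,\Phi(u)\in P(J).$$
So $P(L)$ contains a convex combination of lifted solutions, and no valid constraint is infeasible in $L$. ∎

### 3.2 The Cost of Insufficient Sharpness

A single failure might cost only one extra branching. We now show that the cost can be exponential, even for a solver that knows every globally valid inequality.

Let $K$ be the convex hull of the lifted solutions of a program. A *search tree* for $L$ repeatedly splits the remaining values of one variable into two nonempty sets, until every leaf $L'$ satisfies $P(L')\cap K=\emptyset$. The sets need not be intervals, so branching on auxiliary variables is included. A propagation counts as a split in which one child is a leaf.

**Theorem 1.** Suppose $\varphi$ is not $h$-sharp, and let $n>h$. There is a program with $n$ general integer variables, $O(n^2)$ binary variables and $O(n^3)$ rows, and a local domain $L$, such that

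1. graph-based conflict analysis can close $L$ after $O(n^5)$ conflicts, and
2. every search tree for $L$ has at least $2^{n-h}$ leaves.

*Proof.* Again let (1) hold for $J=[0,u]$. The program orders $n$ jobs and requires $x_j>u$ for the first job. The binary variable $y_{ij}$ says that $i$ precedes $j$. For distinct $i,j,k$ the rows are
$$y_{ij}+y_{ji}=1,\qquad y_{ik}+y_{kj}-y_{ij}\le1,\qquad x_j+(u+1)\sum_{i\ne j}y_{ij}\ge u+1.$$
Let $L$ be given by $x_j\le u$ for all $j$.

For the first claim we follow the refutation of the ordering principle by Stålmarck (1996). For $k=n,\dots,1$ and $j\le k$, let $D_{k,j}$ be the disjunction of $y_{ij}\ge1$ over $i\in[k]\setminus\{j\}$. Falsifying $D_{n,j}$ makes the last row for $j$ infeasible in $L$. If $D_{k-1,j}$ is false, then $D_{k,j}$ propagates $y_{kj}=1$. The rows then propagate $y_{ik}=0$ for all $i<k$, which falsifies $D_{k,k}$. Since $D_{1,1}$ is empty, this is a certificate. Only bounds of binary variables change below $L$, so Lemma 1 applies with $t\le n^2$, $\ell\le n$ and $R\le n^2$.

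For the second claim, call job $j$ *open* at a node if $x_j$ still has value set $J$ and some linear order compatible with the fixed $y$-variables starts with $j$. Suppose a node $L'$ has a set $W$ of $h+1$ open jobs. Choose $j\in W$ uniformly, and take a compatible order starting with $j$. Draw $x_j$ according to $v_{\rm out}$ and the other variables of $W$ according to $v_{\rm in}$. Give the remaining variables any locally allowed values. This is a random solution of the program, and by (1) its lifted mean lies in $P(L')$. Hence every leaf has at most $h$ open jobs.

We show by induction, in the manner of Pudlák and Impagliazzo (2000), that a node with $f$ open jobs has at least $2^{f-h}$ leaves below it. This is trivial for $f\le h$. Otherwise the node is split, and there are three cases.

- If the split is on $x_j$, both children keep at least $f-1$ open jobs.
- If it is on $y_{ij}$ and all compatible orders agree on $y_{ij}$, one child keeps all $f$ open jobs.
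- Otherwise $i$ and $j$ are incomparable in the partial order generated by the fixings. Ordering them either way removes at most one minimal element, so both children keep at least $f-1$ open jobs.

The bound follows in each case, and at $L$ all $n$ jobs are open. ∎

**Remark 1.** Without lifting, $J=[0,1]$ is not even 1-exposed for $N=2$, so the bound is $2^{n-1}$. The proof also works if each variable has its own lift, none of which is $h$-sharp.

## 4 The Size of Sharp Lifts

By Propositions 1 and 2, upper bounds for $h=2n$ give complete lifts, and lower bounds for $h=\lfloor n/2\rfloor$ apply to all complete lifts. By Theorem 1, any lift smaller than these lower bounds suffers a loss of $2^{n/2}$. The table in Section 1.1 therefore follows, for $n\ge6$ and $N\ge8$, from the two theorems of this section.

### 4.1 The Box Model

**Theorem 2.** Let $h\ge3$ and $N\ge8$. In the box model, the least size $d$ of an $h$-sharp lift of precision $B$ satisfies
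$$\max\left\{2,\ \frac{N}{2+2B/\log(h+1)}\right\}\le d\le2\left\lceil\frac{N}{1+\lfloor B/\log(h+2)\rfloor}\right\rceil.$$
The bound $d\ge2$ also holds in the hull model.

*Proof.* For the upper bound, let $\beta=h+2$ and $q=1+\lfloor B/\log\beta\rfloor$. For each $k=0,q,2q,\dots$ below $N$, define
$$\varphi_k(x)=\begin{cases}0&\text{if }x\le k,\\ \beta^{\min\{x-k,q\}-1}&\text{if }x>k.\end{cases}$$
These values are at most $2^B$. For $k\le u<k+q$, the function $\varphi_k/\beta^{u-k}$ lies between $0$ and $1/\beta$ on $[0,u]$ and is at least 1 beyond $u$. It therefore satisfies (2). The mirrored coordinates $\varphi_k(N-x)$ handle the intervals $[l,N]$.

For the main lower bound, let $r_t(u)$ be the side length of the box $P([0,u])$ in coordinate $t$. Let $V(u)$ be the product of the positive side lengths. These are integers, so $V$ is nondecreasing, with $V(0)=1$ and $V(N)\le N2^{dB}$. In at most $d+1$ steps $u\to u+1$ does a side length become positive.

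Consider any other step, and take $g$ from (2) for $[0,u]$, with coefficients $g_t$. Evaluating $g$ at a point of $\Phi([0,u])$ that minimizes its $t$-th term shows $M-m\ge|g_t|\,r_t(u)$. Summing over the coordinates with $r_t(u)>0$, we get
$$h(M-m)<g(\Phi(u+1))-M\le\sum_t|g_t|\big(r_t(u+1)-r_t(u)\big)\le(M-m)\sum_t\left(\frac{r_t(u+1)}{r_t(u)}-1\right).$$
So the last sum exceeds $h$, and $V(u+1)>(h+1)V(u)$. It follows that $(h+1)^{N-d-1}\le N2^{dB}$, and hence
$$d\left(1+\frac B{\log(h+1)}\right)\ge N-1-\log N\ge\frac N2.$$

Finally, suppose that one coordinate $\varphi$, possibly constant, is $h$-sharp in the hull model. Put $\delta_k=\varphi(k+1)-2\varphi(k)+\varphi(k-1)$. Take $g$ from (2) for $[0,2]$, and let $c$ be its coefficient on $\varphi$. The second differences of $g\circ\Phi$ satisfy
$$c\,\delta_2>(h-1)(M-m)\ge2(M-m)\ge|c\,\delta_1|,$$
so $|\delta_2|>|\delta_1|$. The same argument for $[1,N]$ gives $|\delta_1|>|\delta_2|$, a contradiction. ∎

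For example, with 2000 general integer variables and 53-bit auxiliary values, a complete lift needs more than $N/13$ auxiliary variables for each of them.

### 4.2 The Hull Model

With exact activities the coordinates can cancel one another, and the volume of a bounding box no longer measures progress. We replace it by the determinant of an optimal design (Kiefer and Wolfowitz 1960).

**Lemma 2.** Let $v_0,\dots,v_N\in\mathbb Z^R$ be nonzero, with entries of absolute value at most $A$. Suppose that for each $k\ge1$ some linear function $c$ has $c(v_k)=1$ and $c(v_x)^2\le1/(5R)$ for all $x<k$. Then $N<R+R^2\log(RA^2)$.

*Proof.* Let $W_k$ be the span of $v_0,\dots,v_k$, and let $r$ be its dimension. Let $\Delta_k$ be the largest determinant, as an operator on $W_k$, of a convex combination of $v_0v_0^\top,\dots,v_kv_k^\top$. The uniform combination on a basis gives $\Delta_k\ge r^{-r}$, since its Gram determinant is a positive integer. The trace is at most $RA^2$, so $\Delta_k\le(RA^2/r)^r$.

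Suppose $W_k=W_{k-1}$, and let $\Sigma$ attain $\Delta_{k-1}$. Represent $c$ by a vector in $W_k$. Then $c^\top\Sigma c\le1/(5R)$, and the Cauchy–Schwarz inequality gives $v_k^\top\Sigma^{-1}v_k\ge5R\ge5r$. Therefore
$$\Delta_k\ge\det\frac{r\Sigma+v_kv_k^\top}{r+1}=\left(\frac r{r+1}\right)^{r}\left(1+\frac{v_k^\top\Sigma^{-1}v_k}r\right)\Delta_{k-1}\ge\frac6e\,\Delta_{k-1}>2\Delta_{k-1}.$$
Each dimension $r\in[R]$ thus occurs for at most $1+R\log(RA^2)$ indices $k$. ∎

We amplify this lemma by taking powers, as Alon (2009) did for perturbed identity matrices. His bound needs small entries on both sides of the diagonal. Here only one side is controlled, and Theorem 2 shows that a restriction on the precision is then indispensable. The upper bound uses the standard random projection for approximate rank (see Alon et al. 2013).

**Theorem 3.** Let $h\ge2$, $H=2h+1$ and $N\ge8$. In the hull model:

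1. There is an $h$-sharp lift of size $O(h^2\log^3N)$ and precision $O(\log\log N)$.
2. If $N\ge H^{20}$ and $B\le\sqrt N$, every $h$-sharp lift satisfies $d+2\ge\dfrac{H^2\log N}{600\log H}$.

*Proof.* For the first claim, let $k=\lceil\log(N+1)\rceil$ and consider the dyadic intervals of lengths $1,2,\dots,2^{k-1}$. Let $a_x$ be the incidence vector of the $k$ intervals containing $x$. For $u<N$, let $b_u$ be the incidence vector of a partition of $[0,u]$ into at most $k$ of these intervals. Then $\langle a_x,b_u\rangle$ is 1 for $x\le u$ and 0 otherwise.

Achlioptas (2003) proved that for any $T$ points there is a $\pm1$ matrix $\Pi$ with $d=O(\varepsilon^{-2}\log T)$ rows such that $\Pi/\sqrt d$ preserves all squared distances up to a factor $1\pm\varepsilon$. Apply this to the normalized vectors $\pm a_x,\pm b_u$, with $\eta=1/(2h+3)$ and $\varepsilon=\eta/k$. Polarization gives
$$\left|\tfrac1d\langle\Pi a_x,\Pi b_u\rangle-\langle a_x,b_u\rangle\right|\le\varepsilon\|a_x\|\|b_u\|\le\eta.$$
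Let $\varphi(x)$ be $\Pi a_x$ with $k$ added to each entry, so that all entries lie in $[0,2k]$. For each interval $J$ in Definition 3, some affine function of $\varphi(x)$ is within $\eta$ of the indicator of $x\notin J$. Since $1-\eta>\eta+2h\eta$, it satisfies (2).

For the second claim, let $r=d+2$ and $\Lambda=\max\{N,2^B\}$, so that $\log\Lambda\le\sqrt N$. For each $k\in[N]$, take $g$ from (2) for $[0,k-1]$, subtract $(M+m)/2$, and rescale. This gives a linear function $c_k$ of $(1,\Phi(x))\in\mathbb Z^r$ that equals 1 at $x=k$ and has absolute value at most $1/H$ for $x<k$.

Let $p=\lceil30r/H^2\rceil$, and let $v_x$ list all monomials of degree $p$ in the entries of $(1,\Phi(x))$. As $H\ge5$, their number is
$$R=\binom{r+p-1}p\le\big(e(1+r/p)\big)^p\le\big(e(1+H^2/30)\big)^p\le H^{2p}/5.$$
The power $c_k^p$ is linear in $v_x$, so Lemma 2 applies with $A=\Lambda^p$. Using $p\log(H\Lambda)\le2H^p\log\Lambda$, we obtain
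$$N\le3pR^2\log(H\Lambda)\le H^{5p}\log\Lambda\le H^{5p}\sqrt N.$$
Hence $p\ge\log N/(10\log H)\ge2$. The claim follows from $r>(p-1)H^2/30\ge pH^2/60$. ∎

## 5 Arbitrary Branching and Local Cuts

A solver could escape Theorem 1 by avoiding the node $L$, or by learning constraints that are valid only below it. For the usual encodings, we now give programs on which neither helps.

**Definition 4 (Linear refutation).** A *linear refutation* is a binary tree in which the two edges leaving each inner node are labeled by a lifted constraint $c\ge\delta$ and its negation $c<\delta$. At each leaf, some set of at most three inequalities, taken from the rows and the labels on the path, has no common integer solution in $G$.

This is a semantic version of Stabbing Planes (Beame et al. 2018). If a constraint follows over $G$ from two available ones, branching on it makes it available at the cost of one leaf. Propagation, Farkas proofs, rounding cuts and every reduction or resolution step of cut-based analysis are chains of such inferences. A constraint proved by a separate search is handled by placing that search below its negation. Globally learned constraints go at the top of the tree, in the order in which they are learned, and so survive restarts.

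A lift has a *parallelogram* if there are $a\ge0$ and $\gamma,\gamma'\ge1$ with $\tau:=a+\gamma+\gamma'\le N$ and
$$\varphi(a)+\varphi(\tau)=\varphi(a+\gamma)+\varphi(a+\gamma').$$
The empty lift has one for $N=2$. The binary expansion has one on the values $0,1,2,3$. So does the unary encoding as soon as two thresholds $k<k'$ are omitted, on the values $k-1,k,k'-1,k'$.

**Theorem 4.** Let $\varphi$ have a parallelogram. For infinitely many $n$ there is an infeasible program with $n$ general integer variables, and polynomially many variables and rows in total, such that

1. graph-based conflict analysis can close the root after $\operatorname{poly}(n,N)$ conflicts, and
2. every linear refutation has $2^{\Omega(n^{1/12})}$ leaves.

Let $F$ be an unsatisfiable 3-CNF formula in variables $z_1,\dots,z_\nu$, and let $m=\nu^5$. For $i\in[\nu]$ and $j\in[m]$, the program $\mathrm{IP}(F)$ has binary variables $p_{ij},y_{ij}$, general integer variables $x^0_{ij},x^1_{ij}$, and the equations
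$$\sum_jp_{ij}=1,\qquad x^1_{ij}=a+\gamma p_{ij}+\gamma'y_{ij},\qquad x^0_{ij}=a+\gamma p_{ij}+\gamma'(1-y_{ij}).\tag{3}$$
Thus $x^b_{ij}\ge\tau$ means that $p_{ij}=1$ and $y_{ij}=b$, which we read as $z_i=b$. For each clause $\bigvee_{t\le k}(z_{i_t}=b_t)$ of $F$ and all $j_1,\dots,j_k\in[m]$, we add the row
$$\sum_{t\le k}x^{1-b_t}_{i_tj_t}\le k\tau-1.\tag{4}$$

The *width* of a resolution refutation is the largest number of literals in one of its clauses. Bonet and Galesi (2001) constructed, for infinitely many $\nu$, 3-CNF formulas that have resolution refutations of polynomial length but require width $\Omega(\sqrt\nu)$. Since $n=2\nu^6$, Theorem 4 follows from Lemma 1 and Propositions 3 and 4 below.

### 5.1 The Upper Bound

**Proposition 3.** If $F$ has a resolution refutation of length $t$, then the root of $\mathrm{IP}(F)$ has a certificate of length $O(tm^3)$.

*Proof.* For a clause $C$, obtain $C^*$ by replacing each literal $z_i=b$ with $\bigvee_j(x^b_{ij}\ge\tau)$. We derive $C^*$ for every clause of the refutation.

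Let $C$ be a clause of $F$, written as above. If $C^*$ is false and $p_{i_tj_t}=1$ for all $t$, then (3) propagates $x^{1-b_t}_{i_tj_t}\ge\tau$, in conflict with (4). So we may list $C^*\lor\bigvee_t(p_{i_tj_t}\le0)$ for all $j_1,\dots,j_k$. The literals on $p$ can then be dropped one at a time: falsifying the shorter disjunction propagates $p_{ij}=0$ for one $i$ and all $j$, in conflict with (3).

Now let $C$ be the resolvent of $C_0\lor(z_i=0)$ and $C_1\lor(z_i=1)$. If $x^0_{ij}\ge\tau$, then (3) propagates $p_{ij}=1$, $y_{ij}=0$ and $x^1_{ij'}\le\tau-1$ for all $j'$. If $C^*$ is also false, the translation of the second premise is violated. So we may list $C^*\lor(x^0_{ij}\le\tau-1)$ for all $j$. After that, falsifying $C^*$ violates the translation of the first premise. ∎

### 5.2 The Lower Bound

We use the index gadget method of Garg et al. (2020), Lovett et al. (2022) and de Rezende et al. (2024). As in Gläser and Pfetsch (2024), the smaller and larger subtree of a node are treated differently.

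A *pointer* is a map $\alpha:I\to[m]$ with $I\subseteq[\nu]$, and we write $|\alpha|=|I|$. A *table* is a matrix $y\in\{0,1\}^{\nu\times m}$. By $y(\alpha)$ we denote the partial assignment $z_i=y_{i,\alpha(i)}$ for $i\in I$, and by $\mu$ the uniform measure on tables. We need a form of the full range lemma of Lovett et al., whose proof we include.

**Lemma 3.** Let $\lambda\ge\nu$ and $I\ne\emptyset$. Let $X\subseteq[m]^I$ be nonempty, and suppose each pointer $\beta$ is extended by at most a fraction $\lambda^{-|\beta|}$ of $X$. For any assignments $\zeta_\pi\in\{0,1\}^I$,
$$\mu\{y: y(\pi)\ne\zeta_\pi\text{ for all }\pi\in X\}\le e^{-\lambda/(8\nu)}.$$

*Proof.* The event is a CNF formula in the entries of $y$, with one clause for each $\pi$. Making all occurrences of one entry positive cannot decrease the number of solutions, as one sees by fixing the other entries. So we may assume that all $\zeta_\pi$ are zero.

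Let $E=|X|2^{-|I|}$. Let $\bar\Delta$ be the sum of $\mu\{y(\pi)=y(\pi')=0\}$ over all ordered pairs that agree in some coordinate, including $\pi=\pi'$. Janson's inequality bounds the probability of our event by $\exp(-E^2/(2\bar\Delta))$ (Janson et al. 2000, Theorem 2.14). If $A$ is the set of coordinates in which two independent uniform members of $X$ agree, then
$$\bar\Delta/E^2=\mathbb E\big[2^{|A|}\mathbf 1_{A\ne\emptyset}\big]\le2\,\mathbb E\big[2^{|A|}-1\big]\le2\big((1+1/\lambda)^\nu-1\big)\le4\nu/\lambda.\qquad∎$$

**Proposition 4.** Let $\nu$ be sufficiently large and $w\ge3$. If $F$ has no resolution refutation of width at most $4w$, then every linear refutation of $\mathrm{IP}(F)$ has more than $\nu^{w/2}$ leaves.

*Proof.* Suppose there is a refutation with $S\le\nu^{w/2}$ leaves. Put $\kappa=\nu^4$, $Q=(2m+1)^\nu$ and $D=\lceil\log Q\rceil+2$.

*Setup.* A total pointer $\pi$ and a table $y$ determine a point of $G$: set $p_{ij}=1$ exactly when $\pi(i)=j$, and use (3). Because of the parallelogram, all lifted coordinates of this point are affine in $(p,y)$. Each edge label therefore compares a function of $\pi$ with a function of $y$. Hence, for a fixed label, the sets $T(\pi)=\{y:(\pi,y)\text{ satisfies the label}\}$ are totally ordered by inclusion.

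Following Atserias and Dalmau (2008), call a partial assignment *admissible* if it falsifies no clause derivable from $F$ in width at most $4w$. The empty assignment is admissible, and so is every restriction of an admissible assignment. An admissible assignment to fewer than $4w$ variables has an admissible extension to any further variable. Otherwise it would falsify the resolvent of the clauses falsified by its two extensions.

Call an inequality *harmless* on $X\times Y$ if every $\pi\in X$ has a restriction $\beta$ with $|\beta|\le w$ such that $(\pi,y)$ satisfies the inequality whenever $y\in Y$ and $y(\beta)$ is admissible. This property passes to subsets of $X$ and $Y$. All rows are harmless: use the empty restriction for (3), and the variables of the clause for (4).

For a set $X$ of total pointers, let $X[\beta]$ be the set of members extending $\beta$. Call $X\neq\emptyset$ *$\alpha$-spread* if $X=X[\alpha]$ and $|X[\beta]|\kappa^{|\beta|}\le|X|\kappa^{|\alpha|}$ for all $\beta$ extending $\alpha$. A *position* at a node with $s$ leaves below it is a triple $(\alpha,X,Y)$ such that

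- (P1) $X$ is $\alpha$-spread and $|X|\kappa^{|\alpha|}\ge(s/S)^2m^\nu$;
- (P2) $\mu(Y)\ge(s/S)^D$, and $y(\alpha)$ is the same admissible assignment for all $y\in Y$;
- (P3) all labels on the path to the node are harmless on $X\times Y$.

Since $|X|\le m^{\nu-|\alpha|}$, condition (P1) implies $\nu^{|\alpha|}\le S^2$, and so $|\alpha|\le w$.

The root has a position, with empty $\alpha$, all total pointers and all tables. Among the nodes that have a position, choose $v_0$ with the least number $s$ of leaves, and let $(\alpha,X_0,Y_0)$ be its position. Follow a larger subtree at each step to obtain a path $v_0,\dots,v_t$ ending in a leaf. Let $u_i$ be the sibling of $v_i$, with $s_i$ leaves. Then $s_i\le s/2$ and $\sum_is_i<s$.

*One step along the path.* We construct $X_i\subseteq X_{i-1}$ and $Y_i\subseteq Y_{i-1}$ such that the label into $v_i$ is harmless on $X_i\times Y_i$, and
$$|X_{i-1}\setminus X_i|\le(s_i/s)^2|X_0|,\qquad\mu(Y_{i-1}\setminus Y_i)\le Q\,(s_i/s)^D\mu(Y_0).\tag{5}$$
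Let $T(\cdot)$ refer to the label into $u_i$. Call $\beta$ *eligible* if some $\beta$-spread set $Z\subseteq X_{i-1}$ has $|Z|\kappa^{|\beta|}\ge(s_i/S)^2m^\nu$. As above, this implies $|\beta|\le w$. Among these sets choose $Z_\beta$ so that $U_\beta=\bigcap_{\pi\in Z_\beta}T(\pi)$ is largest.

For eligible $\beta$ and admissible $\rho$, the set $\{y\in Y_{i-1}\cap U_\beta:y(\beta)=\rho\}$ has measure below $(s_i/S)^D$. Otherwise it would form, with $\beta$ and $Z_\beta$, a position at $u_i$, because the label into $u_i$ holds throughout $Z_\beta\times U_\beta$. Obtain $Y_i$ by deleting all these sets. There are at most $Q$ pairs $(\beta,\rho)$, so (P2) gives the second bound in (5).

Let $X_i$ consist of those $\pi\in X_{i-1}$ that extend an eligible $\beta$ with $T(\pi)\subseteq U_\beta$. If $y\in Y_i$ and $y(\beta)$ is admissible, then $y\notin U_\beta$, so $(\pi,y)$ satisfies the label into $v_i$. This label is therefore harmless.

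Suppose $E=X_{i-1}\setminus X_i$ violates the first bound in (5). Choose $\beta$ maximizing $|E[\beta]|\kappa^{|\beta|}$. Then $E[\beta]$ is $\beta$-spread, and
$$|E[\beta]|\kappa^{|\beta|}\ge|E|\kappa^{|\alpha|}\ge(s_i/S)^2m^\nu.$$
So $\beta$ is eligible. The member $\pi\in E[\beta]$ with the smallest $T(\pi)$ has $T(\pi)\subseteq U_\beta$, by the choice of $Z_\beta$. Hence $\pi\in X_i$, a contradiction.

*The leaf.* We have $\sum_i(s_i/s)^2\le1/2$ and $Q\sum_i(s_i/s)^D\le Q2^{1-D}\le1/2$. By (5), $|X_t|\ge|X_0|/2$ and
$$\mu(Y_t)\ge S^{-D}/2=\exp\big(-O(\nu^2\log^2\nu)\big).\tag{6}$$
The three inequalities that close $v_t$ are harmless on $X_t\times Y_t$. For $\pi\in X_t$, their restrictions involve at most $3w$ coordinates. Extend the assignment from (P2) admissibly to these coordinates, and then arbitrarily to a total assignment $\zeta_\pi$. No $y\in Y_t$ has $y(\pi)=\zeta_\pi$, since $(\pi,y)$ would then satisfy all three inequalities. The difference must occur outside the domain of $\alpha$. On those coordinates $X_t$ satisfies the hypothesis of Lemma 3 with $\lambda=\kappa/2$. Hence $\mu(Y_t)\le e^{-\nu^3/16}$, which contradicts (6). ∎

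## 6 Conclusion

We have determined, up to a constant factor, the size of the lift that cut-based conflict analysis needs under ordinary activity computations. The number of auxiliary variables can be traded against their precision, down to two. With word-sized numbers, however, nothing substantially smaller than the unary encoding works, and smaller lifts can cost exponentially many nodes. This gives a theoretical reason to keep bound disjunctions next to cuts, as Mexi et al. do, or to create threshold variables on demand. Our results are worst-case statements, and the polynomial runs depend on well-chosen branching decisions.

Three questions remain open. In the hull model our bounds differ by a factor $O(\log^2N\log n)$. We have proved Theorem 4 only for lifts with a parallelogram, and do not know whether it extends to all lifts of low sharpness. Finally, our lower bounds do not cover auxiliary variables that depend on several integer variables at once.
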